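# Softmax Subsampling Is an Optimal Memoryless Best Response in Cooperative Mean-Field Multi-Agent RL

Claude

*Autonomous unpublished manuscript*

## Abstract

A global agent steers $n$ local agents, but at each step it sees only its own state and $k$ freshly sampled local states. Anand and Karmarkar build approximate Nash equilibria for this game from greedy best responses with error $\tilde O(H^2/\sqrt k)$, where $H$ is the effective horizon. We ask how accurate a best response in their policy class can be. For $A$ global actions, a long horizon and a large population, we prove that the worst-case error is
$$\Theta\left(\min\left\{H,\ \frac{H^2\log A}{\sqrt{k\log(AH)}}\right\}\right),$$
with no hidden logarithms. The upper bound comes from replacing the maximum in subsampled $Q$-learning by a softmax, and it does not depend on the sizes of the state spaces. With two actions it beats the greedy policy by a factor of order $\sqrt{\log H}$. The lower bound holds for every policy in the class. It also shows that approximate Nash equilibria valid at all initial states can fail to exist below this accuracy.

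## 1 Introduction

The dispatcher of a large fleet can often poll only a few units before each decision. Anand and Karmarkar [1] model this as a cooperative Markov game between a *global* agent and $n$ homogeneous *local* agents. The global agent chooses from a class $\Pi_g$ of policies that map its current state and the states of $k\ll n$ local agents to an action. The $k$ agents are redrawn at every step.

In earlier work [2, 3], subsampling is a way to save computation. In [1] it defines the strategy space, so the global agent must act on one noisy snapshot and remember nothing. The accuracy of the equilibrium in [1] is set by the error of this agent's best response. The bound given there is $O\big(H^2\sqrt{\ln(k|\mathcal S_l|A)/k}\big)$, where $H=1/(1-\gamma)$, $A$ is the number of global actions, and $\mathcal S_l$ is the local state space. This order has a simple explanation: a sampled action value is off by about $H/\sqrt k$, and the error may be paid at each of $H$ steps.

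It is not clear whether this loss is due to the algorithm or to the policy class. We therefore ask: *what is the smallest $\epsilon$ for which $\Pi_g$ always contains an $\epsilon$-best response?*

**Contributions.** We show that the answer, up to absolute constants, is
$$R:=H\min\Big\{1,\sqrt{k_0/k}\Big\},\qquad k_0:=\frac{H^2\ln^2A}{\ln(AH)}. \tag{1}$$

- A softmax version of subsampled $Q$-learning has error at most $3R$ in every game and for every $k\le n$ (Theorem 4.1). For $k\le n/2$ it can be learned within the sample budget of [1], up to logarithms (Theorem 4.2).
- The change of algorithm is necessary. With two actions the greedy policy can lose $\Omega(H^2/\sqrt k)$, whereas $R=O(H^2/\sqrt{k\ln H})$ (Proposition 4.3).
- Every policy in $\Pi_g$ loses $\Omega(R)$ in a game with $O(A)$ local and global states (Theorem 4.4). In a larger game this holds even against deviations inside $\Pi_g$, so no $o(R)$-approximate Nash equilibrium exists (Theorem 4.5). Both bounds assume that $H$ exceeds an absolute constant and that $n\ge512\max\{k,k_0\}$.

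**Counting slips.** Existing analyses bound the loss of a single step and multiply by $H$. We instead bound how often the noise matters. We split each step of the softmax policy into a regular move and a rare *slip*. From every state, the probability of never slipping again is at least $(AH)^{-1/4}$. The expected discounted number of slips is therefore at most $(AH)^{1/4}$, which is far below $H$ when there are few actions.

### 1.1 Related Work

**Mean-field subsampling.** Anand and Qu [2] introduced greedy planning on a resampled $k$-agent subsystem. It was extended to active local agents in [3], to the game studied here in [1], and to graphon interactions in [4]. The bounds in [1, 2] are the best we know of for our setting. Population sampling also appears in the finite approximations of [5]. We know of no earlier lower bound that captures the horizon dependence of the whole class $\Pi_g$.

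**Acting on noisy states.** Randomization is known to help memoryless policies in partially observed problems [6]. Resampling at every step is also known to prevent consistent behavior in Thompson sampling [7]. Bozkurt et al. [8] bound the loss of certainty-equivalent policies by a sum of per-step estimation errors weighted by Lipschitz constants. Our upper bound improves on this type of accounting in the subsampling model.

**Entropy regularization.** Soft Bellman equations are standard [9], and Fox et al. [10] use them to reduce maximization bias during learning. Eysenbach and Levine [11] relate them to robustness against adversarial changes of the model. We study noise that is redrawn during execution. The softmax rule is not new, but its minimax optimality here is.

**Proof tools.** Our bound on the optimism of a subsample uses the information-theoretic method of [12, 13]. The decomposition into slips is inspired by the splitting of Markov chains [14]. The lower bound uses an exponential drift argument in the style of [15].

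## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\mathcal P(\mathcal X)$ for the distributions on a finite set $\mathcal X$. Entropy $\mathrm{Ent}$, mutual information $I$ and the divergence $\mathrm{KL}$ use natural logarithms.

We use the model of [1]. The joint state is $s=(s_g,s_1,\dots,s_n)\in\mathcal S_g\times\mathcal S_l^n$. The global agent plays $a\in\mathcal A_g$ and local agent $i$ plays $a_i\in\mathcal A_l$. All agents receive the reward
$$r_g(s_g,a)+\frac1n\sum_{i\in[n]}r_l(s_i,s_g,a_i).$$
They then move independently, with $s_g'\sim P_g(\cdot|s_g,a)$ and $s_i'\sim P_l(\cdot|s_i,s_g,a_i)$. Rewards are discounted by $\gamma\in(0,1)$.

**Assumption 2.1.** *All state and action spaces are finite, and $A=|\mathcal A_g|\ge2$. Rewards are nonnegative and scaled so that $\|r_g\|_\infty+\|r_l\|_\infty\le1$.*

**Information constraints and policy classes.** The local agents share a policy $\pi_\ell:\mathcal S_l\times\mathcal S_g\to\mathcal P(\mathcal A_l)$. The global agent uses a policy from
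$$\Pi_g=\{\pi:\mathcal S_g\times\mathcal S_l^k\to\mathcal P(\mathcal A_g)\}.$$
At every step it draws a new uniform $k$-subset $\Delta\subseteq[n]$, listed in random order. It observes $s^\Delta:=(s_g,(s_i)_{i\in\Delta})$ and plays $a\sim\pi(\cdot|s^\Delta)$. The sampling noise is measured by
$$\sigma^2:=\frac{n-k+1}{nk}\le\frac1k .$$

**Induced MDPs.** Fix $\pi_\ell$ and average the local rewards and transitions over it. For $d\in\{k,n\}$, let $M_d$ be the resulting fully observed MDP of the global agent with $d$ local agents, and let $r_d\in[0,1]$ be its reward. We write $V^\pi$ for the value of a global policy $\pi$ in $M_n$, and $V^*$ for the optimal value of $M_n$.

**Definition 2.2 (Best-response errors).** For $\pi\in\Pi_g$, let
$$\mathsf{Opt}(\pi)=\max_s\big(V^*(s)-V^\pi(s)\big),\qquad \mathsf{Gap}(\pi)=\max_s\max_{\pi'\in\Pi_g}\big(V^{\pi'}(s)-V^\pi(s)\big).$$

We have $\mathsf{Gap}\le\mathsf{Opt}\le H$. The quantity $\mathsf{Opt}$ is the one bounded in [1, Theorem 4.2]. The quantity $\mathsf{Gap}$ is the global agent's Nash gap in [1, Appendix D], where an $\epsilon$-approximate Nash equilibrium is required to satisfy $\mathsf{Gap}\le\epsilon$.

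## 3 Algorithmic Approach: Soft Subsampled $Q$-Learning

### 3.1 Overview of Approach

Greedy planning in $M_k$ chooses a long-term plan that suits the current sample. The next sample may favor a different plan, and the agent can keep paying to switch. We add an entropy bonus to the planning problem. This limits how much the planner gains by tailoring its plan to one sample.

For a temperature $\lambda>0$ and $d\in\{k,n\}$, define on the states $z$ of $M_d$
$$Q_d(z,a)=r_d(z,a)+\gamma\,\mathbb E[V_d(z')\mid z,a],\qquad V_d(z)=\lambda\ln\sum_ae^{Q_d(z,a)/\lambda},\tag{2}$$
$$\pi_d(a|z)=e^{(Q_d(z,a)-V_d(z))/\lambda}.$$
Our policy is $\pi_k\in\Pi_g$, at the temperature
$$\lambda_*:=\frac{H\sigma}{\sqrt{2\ln(AH)}} .$$
The objects with $d=n$ are used only in the analysis.

### 3.2 Algorithm Description

The function $Q_k$ is symmetric in the local agents. It therefore fits in a table with $B_k\le|\mathcal S_g|A\min\{|\mathcal S_l|^k,(k+1)^{|\mathcal S_l|}\}$ entries. As in [1], we assume known rewards and a generative model for the transitions.

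**Algorithm 1 (`SOFT-G-LEARN`).** *Input:* $\pi_\ell$, $k$, $\lambda$, a sample size $m$ and a number of iterations $T$.

1. For each table entry $(z,a)$, draw $m$ independent successors $z^1,\dots,z^m$ in $M_k$.
2. Set $\hat Q^0=0$. For $t=0,\dots,T-1$, update every entry by
$$\hat Q^{t+1}(z,a)=r_k(z,a)+\frac\gamma m\sum_{i=1}^m\lambda\ln\sum_{a'}e^{\hat Q^t(z^i,a')/\lambda}.$$
3. Return the policy $\hat\pi(a|z)\propto e^{\hat Q^T(z,a)/\lambda}$.

**Online execution.** At each step, draw a new $\Delta$ and play $a\sim\hat\pi(\cdot|s^\Delta)$.

## 4 Theoretical Guarantees and Analysis

### 4.1 Guarantees for `SOFT-G-LEARN`

**Theorem 4.1 (Soft best response).** *Fix any game, any $\pi_\ell$, any $k\in[n]$ and any $\lambda>0$. Let $\beta=H^2\sigma^2/(8\lambda^2)$. Then*
$$\mathsf{Opt}(\pi_k)\le\lambda H\ln A+\lambda\min\big\{4\beta H,\ (1+4\beta)(e^\beta-1)\big\}.\tag{3}$$
*At $\lambda=\lambda_*$ this gives*
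$$\mathsf{Opt}(\pi_k)\le4\lambda_*H\ln A\le\frac{3H^2\ln A}{\sqrt{\ln(AH)}}\sqrt{\frac{n-k+1}{nk}},$$
*and in particular $\mathsf{Opt}(\pi_k)\le3R$.*

The first term in the minimum is what step-by-step accounting gives. The second comes from counting slips, and it is not multiplied by the horizon. It is what allows a temperature below the noise level $H\sigma$ of the action values.

**Theorem 4.2 (Learning).** *Fix $\rho\in(0,1)$. Run Algorithm 1 with $\lambda=\lambda_*$,*
$$T\ge H\ln(16H^2/\lambda^2),\qquad m\ge128H^6\lambda^{-4}\ln(2B_k/\rho).$$
*Then $\mathsf{Opt}(\hat\pi)\le4R$ with probability at least $1-\rho$.*

For $k\le n/2$, this takes $m=O\big(k^2H^2\ln^2(AH)\ln(2B_k/\rho)\big)$ samples per entry. The corresponding number in [1] is of order $k^2H^4$ times a logarithmic term. Both theorems are proved in Appendix B.

**Proposition 4.3 (Greedy planning is suboptimal).** *Let $n$ be even and $H^2\le k\le n/2$. There is a game with $A=|\mathcal S_g|=|\mathcal S_l|=2$ in which every optimal stationary policy $\pi$ of $M_k$, executed on fresh samples, has $\mathsf{Gap}(\pi)\ge\gamma H^2/(384\sqrt k)$.*

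These are the policies that `G-LEARN` [1] computes in the absence of Bellman noise. The proof is in Appendix D.

### 4.2 Lower Bounds for the Policy Class

In this subsection, assume $H\ge10^6$ and $n\ge512\max\{k,k_0\}$. We have not optimized the constants.

**Theorem 4.4 (No policy does better).** *For every $A\ge2$ and $k\ge1$, there is a game with $|\mathcal S_l|\le2A$, $|\mathcal S_g|\le2A+1$ and $|\mathcal A_l|=1$ in which $\mathsf{Opt}(\pi)\ge10^{-5}R$ for all $\pi\in\Pi_g$.*

**Theorem 4.5 (No finer equilibrium).** *For every $A\ge2$ and $k\ge1$, there is a game with $|\mathcal S_l|\le2A$ and $|\mathcal A_l|=1$ in which $\mathsf{Gap}(\pi)\ge10^{-5}R$ for all $\pi\in\Pi_g$. This game has no $\epsilon$-approximate Nash equilibrium with $\epsilon<10^{-5}R$.*

Appendix C proves both theorems. Together with Theorem 4.1, they answer our question.

**Corollary 4.6.** *Taking suprema over games and local policies with the given $n,k,A,H$,*
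$$10^{-5}R\le\sup\ \inf_{\pi\in\Pi_g}\mathsf{Gap}(\pi)\le\sup\ \inf_{\pi\in\Pi_g}\mathsf{Opt}(\pi)\le3R .$$

**Remark 4.7 (Idea of the lower bound).** The population carries a bias $\theta$ that earns reward and grows by about $\delta$ per round. In each round the global agent must guess a hidden key, and a wrong guess erases a fraction $\kappa$ of the bias.

A sample reveals the key only once $\theta$ exceeds $\theta_*\asymp\sqrt{\ln A/(k\kappa)}$. If $\delta$ is a small multiple of $\kappa\theta_*$, reaching that level takes about $1/\kappa$ lucky guesses. For $\kappa=\ln A/\ln(AH)$, this is unlikely to happen within the horizon. An agent that knows the keys gains order $\delta H^2\asymp R$.

## 5 Conclusion

We determined, up to constants, the worst-case error of a best response for a global agent that acts on a fresh subsample and has no memory. The factor $H^2$ is forced by the policy class. The greedy policy is nevertheless suboptimal, and a softmax at the right temperature attains the optimal dependence on $k$, $A$ and $H$ simultaneously.

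---

**Outline of the Appendices.**

- Appendix A collects standard facts.
- Appendix B proves the upper bounds.
- Appendix C proves the lower bounds for the whole policy class.
- Appendix D treats the greedy policy.
- Appendix E states limitations and open questions.

Along a trajectory, $s(t)$ and $a(t)$ denote the joint state and the global action at time $t$. The history is $h_t=(s(0),a(0),\dots,s(t))$.

## A Mathematical Background

The map $x\mapsto\lambda\ln\sum_ae^{x_a/\lambda}$ is $1$-Lipschitz in the supremum norm. So (2) is the fixed-point equation of a $\gamma$-contraction and has a unique solution.

By the Gibbs variational principle, the same map equals $\max_\pi\{\langle\pi,x\rangle+\lambda\mathrm{Ent}(\pi)\}$, and the softmax attains the maximum. Telescoping shows that every history-dependent policy of $M_d$ started at $z$ satisfies
$$V_d(z)\ge\sum_{t\ge0}\gamma^t\Big(\mathbb E\,r_d(s(t),a(t))+\lambda\,\mathrm{Ent}(a(t)\mid h_t)\Big),\tag{4}$$
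with equality for $\pi_d$. We also use the Donsker–Varadhan inequality $\mathbb E_PF\le\mathrm{KL}(P\|U)+\ln\mathbb E_Ue^F$.

The next lemma follows the martingale arguments of [16, 17].

**Lemma A.1.** *Let $F$ be a function of a uniform $k$-subset of $[n]$. Suppose that replacing one element changes $F$ by at most $c/k$. Then $\ln\mathbb Ee^{F-\mathbb EF}\le c^2\sigma^2/8$.*

*Proof.* The case $k=n$ is trivial. Otherwise reveal the elements one at a time, and compare two possible values $v,v'$ of the $i$-th element. Couple the two completions by the transposition of $v$ and $v'$. The resulting sets coincide with probability $(k-i)/(n-i)$, and otherwise they differ in one element.

Hence the $i$-th increment of the Doob martingale has conditional range at most $\frac ck\cdot\frac{n-k}{n-i}$. Moreover,
$$\sum_{i=1}^k\Big(\frac{n-k}{n-i}\Big)^2\le\sum_{i=1}^k\frac{(n-k)(n-k+1)}{(n-i)(n-i+1)}=\frac{k(n-k+1)}n .$$
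Applying Hoeffding's lemma to each increment finishes the proof. ∎

## B Optimality of the Soft Policy

Fix $\lambda>0$ and put $\beta=H^2\sigma^2/(8\lambda^2)$. For a state $s$ of $M_n$, define
$$\bar V(s)=\mathbb E_\Delta V_k(s^\Delta),\qquad q(a|s)=\mathbb E_\Delta\,\pi_k(a|s^\Delta),\qquad p(a|s)=\exp\big(\mathbb E_\Delta\ln\pi_k(a|s^\Delta)\big).$$
Executing $\pi_k$ on fresh samples is the same as running the stationary policy $q$ in $M_n$. We will see that $p\le q$. We call the missing mass
$$\xi(s)=1-\sum_ap(a|s)$$
the *slip probability*.

### B.1 The Geometric Mean of the Sampled Policies

**Lemma B.1.** *For all $s$ and $a$, we have $0<p(a|s)\le q(a|s)\le e^{4\beta}p(a|s)$.*

*Proof.* We first show that changing one local state changes $Q_k$ and $V_k$ by at most $H/k$. It suffices to check that one iteration of (2) preserves this property.

Couple the two transitions so that the global agent and the other $k-1$ local agents move identically. The successors then differ in at most one local state. So the new $Q$-values differ by at most $1/k+\gamma H/k=H/k$. The same bound holds for the new $V$-values, by the Lipschitz property in Appendix A.

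It follows that $F(\Delta)=\ln\pi_k(a|s^\Delta)$ satisfies Lemma A.1 with $c=2H/\lambda$. Thus $q/p=\mathbb Ee^{F-\mathbb EF}\le e^{4\beta}$. Jensen's inequality gives $q/p\ge1$. ∎

**Lemma B.2.** *Every policy $\pi$ of $M_n$ satisfies*
$$\bar V(s)-V^\pi(s)=\lambda\,\mathbb E^\pi_s\sum_{t\ge0}\gamma^t\ln\frac1{p(a(t)|s(t))}.$$
*In particular, $\bar V\ge V^*$.*

*Proof.* For a fixed $\Delta$, the coordinates $s^\Delta$ follow the transition kernel of $M_k$. Also $\mathbb E_\Delta r_k(s^\Delta,a)=r_n(s,a)$. Averaging the identity $\lambda\ln\pi_k=Q_k-V_k$ over $\Delta$ therefore gives
$$\lambda\ln p(a|s)=r_n(s,a)+\gamma\,\mathbb E[\bar V(s')\mid s,a]-\bar V(s).$$
Sum this along the trajectory with weights $\gamma^t$ to obtain the identity. Its right side is nonnegative because $p\le1$. ∎

### B.2 Bounding the Optimism of a Subsample

A planner for a small system can profit from its random fluctuations. So $V_k$ can exceed $V_n$ even at equal empirical distributions, and we do not use the total-variation comparison of [1, 2]. The next lemma bounds the excess directly.

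**Lemma B.3.** *For every $s$, we have $\bar V(s)-V_n(s)\le\lambda\beta$.*

*Proof.* Consider an auxiliary process in $M_n$ started at $s$. Draw $\Delta$ once, and play $a(t)\sim\pi_k(\cdot|s(t)^\Delta)$ at all times. Let $h_t$ be the history of all $n$ agents, which does not include $\Delta$.

The equality case of (4) for $M_k$, averaged over $\Delta$, gives
$$\bar V(s)=\sum_t\gamma^t\Big(\mathbb E\,r_k(s(t)^\Delta,a(t))+\lambda\,\mathrm{Ent}(a(t)\mid h_t,\Delta)\Big).$$
When $\Delta$ is marginalized out, the process is generated by a history-dependent policy of $M_n$. Subtracting (4) for that policy yields
$$\bar V(s)-V_n(s)\le\sum_t\gamma^t\big(\mathbb ED_t-\lambda I_t\big),\tag{5}$$
where
$$D_t=r_k(s(t)^\Delta,a(t))-r_n(s(t),a(t)),\qquad I_t=I(\Delta;a(t)\mid h_t).$$

Given $(h_t,a(t))$, the next state is independent of $\Delta$. The chain rule thus gives $I(\Delta;h_t)=\sum_{t'<t}I_{t'}$.

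The global reward cancels in $D_t$, so $D_t$ depends only on $s(t)$ and $\Delta$. For fixed $s(t)$, it has mean zero under a uniform $\Delta$, and it satisfies Lemma A.1 with $c=1$. Apply the Donsker–Varadhan inequality to $F=(H/\lambda)D_t$, with $P$ the law of $\Delta$ given $h_t$ and $U$ uniform. Averaging over $h_t$ gives
$$\frac H\lambda\,\mathbb ED_t\le\sum_{t'<t}I_{t'}+\beta .$$
Since $\sum_t\gamma^t\sum_{t'<t}I_{t'}=\gamma H\sum_t\gamma^tI_t$, we obtain
$$\sum_t\gamma^t\,\mathbb ED_t\le\lambda\gamma\sum_t\gamma^tI_t+\lambda\beta .$$
Substituting this into (5) and using $I_t\ge0$ proves the lemma. ∎

### B.3 Bounding the Number of Slips

**Lemma B.4.** *For every $s$, we have $\mathbb E^q_s\sum_t\gamma^t\xi(s(t))\le e^\beta-1$.*

*Proof.* Let $u$ solve
$$u(s)=\sum_ap(a|s)\Big(1-\gamma+\gamma\,\mathbb E[u(s')\mid s,a]\Big).\tag{6}$$
The right side is a contraction that preserves $[0,1]$-valued functions. So $u$ exists, is unique, and satisfies $0<u\le1$. It is the probability of no slip before an independent geometric stopping time.

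*Step 1: $u\ge e^{-\beta}$.* Write $p=\pi_n\cdot(p/\pi_n)$ in (6) and apply Jensen's inequality twice:
$$\ln u(s)\ge\sum_a\pi_n(a|s)\Big(\ln\frac{p(a|s)}{\pi_n(a|s)}+\gamma\,\mathbb E[\ln u(s')\mid s,a]\Big).$$
The function $\ln u$ is bounded, so we may iterate this inequality. Lemma B.2 and the equality case of (4) then give
$$\ln u(s)\ge\mathbb E^{\pi_n}_s\sum_t\gamma^t\ln\frac{p(a(t)|s(t))}{\pi_n(a(t)|s(t))}=\frac{V^{\pi_n}(s)-\bar V(s)}\lambda+\frac{V_n(s)-V^{\pi_n}(s)}\lambda .$$
By Lemma B.3, the right side is at least $-\beta$.

*Step 2: counting.* Let $\varphi=e^\beta(1-u)$, so that $0\le\varphi\le e^\beta-1$. Equation (6) becomes
$$\varphi(s)=e^\beta\xi(s)+\gamma\sum_ap(a|s)\,\mathbb E[\varphi(s')\mid s,a].$$
The vector $q(\cdot|s)-p(\cdot|s)$ is nonnegative and has total mass $\xi(s)$. Replacing $p$ by $q$ therefore increases the last term by at most $(e^\beta-1)\xi(s)$. Hence
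$$\varphi(s)\ge\xi(s)+\gamma\sum_aq(a|s)\,\mathbb E[\varphi(s')\mid s,a].$$
Iterating gives $\mathbb E^q_s\sum_t\gamma^t\xi(s(t))\le\varphi(s)\le e^\beta-1$. ∎

### B.4 Proof of Theorem 4.1

Fix $s$ and let $x_a=\ln(q(a|s)/p(a|s))$. By Lemma B.1, $x_a\in[0,4\beta]$. The inequality $(1+x)e^{-x}\le1$ gives $x_a\le(1+4\beta)(1-e^{-x_a})$. Also $\sum_aq(a|s)(1-e^{-x_a})=\xi(s)$. Therefore
$$\sum_aq(a|s)\ln\frac1{p(a|s)}=\mathrm{Ent}(q(\cdot|s))+\sum_aq(a|s)x_a\le\ln A+\min\{4\beta,\ (1+4\beta)\xi(s)\}.$$
By Lemma B.2, $V^*-V^q\le\bar V-V^q$, and the latter is $\lambda$ times the expected discounted sum of the left side above. Lemma B.4 now gives (3).

At $\lambda=\lambda_*$ we have $\beta=\frac14\ln(AH)$. There are two cases.

- If $A\ge H$, then $4\beta H\le2H\ln A$.
- If $A<H$, then $e^\beta\le\sqrt H$ and $1+4\beta\le1+2\ln H\le2\sqrt H$. So $(1+4\beta)e^\beta\le2H\le3H\ln A$.

In both cases (3) is at most $4\lambda_*H\ln A$. The remaining claims follow from $4/\sqrt2\le3$, $\sigma^2\le1/k$ and $\mathsf{Opt}\le H$. ∎

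### B.5 Proof of Theorem 4.2

Since $5/\sqrt2\le4$, it suffices to show that $\mathsf{Opt}(\hat\pi)\le5\lambda H\ln A$. This is trivial if $\lambda\ln A>1$. Otherwise $0\le Q_k\le V_k\le2H$.

Let $\hat{\mathcal T}$ be the update in Algorithm 1. By Hoeffding's inequality and a union bound, with probability at least $1-\rho$,
$$\|\hat{\mathcal T}Q_k-Q_k\|_\infty\le2H\sqrt{\ln(2B_k/\rho)/(2m)} .$$
Since $\hat{\mathcal T}$ is a $\gamma$-contraction, on this event
$$\|\hat Q^T-Q_k\|_\infty\le2H\gamma^T+2H^2\sqrt{\ln(2B_k/\rho)/(2m)}\le\frac{\lambda^2}{4H}.$$
It follows that $\hat\pi\ge e^{-\lambda/(2H)}\pi_k$ pointwise. The two policies are thus within total variation distance $\lambda/(2H)$ at every observation.

Unregularized action values lie in $[0,H]$. So the values of the two policies differ by at most $H^2\cdot\lambda/(2H)\le\lambda H\ln A$. Adding the bound of Theorem 4.1 completes the proof. ∎

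## C Lower Bounds for Every Policy

We prove both theorems with the constant $1/30720$ when $A$ is a power of two. For general $A$, use the largest power of two $A'\le A$ and let the extra actions duplicate existing ones. Since $A'\ge\sqrt A$, this reduces $R$ by at most a factor of two, and it does not increase $k_0$.

### C.1 The Construction

Set $L=\ln A$, $K=\max\{k,k_0\}$, and
$$\kappa=\frac L{\ln(AH)},\quad \theta_*=\frac12\sqrt{\frac L{K\kappa}},\quad \delta=\frac{\kappa\theta_*}{240},\quad \eta=\frac{16L}{\kappa\theta_*}=64K\theta_*,\quad \alpha=\frac A{(AH)^8}.$$
Since $H\ge10^6$, we have $\kappa H\ge H\ln2/\ln(2H)\ge15360$. Since $K\ge k_0=H^2\kappa L$, we have $\theta_*\le1/(2\kappa H)<1$ and $\delta\le1/H$. The definitions and $n\ge512K$ also give
$$k\kappa\theta_*^2\le\frac L4,\qquad \frac{2\eta}n\le\frac{\theta_*}4,\qquad \eta\theta_*=16\ln(AH),\qquad 3\eta\delta=\frac L5,\qquad \delta H^2=\frac R{480}.\tag{7}$$

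Identify $\mathcal A_g$ with the vector space $\mathbb F_2^{\log_2A}$. The local states are the $2A$ Hadamard codewords
$$f(a)=\pm(-1)^{\langle w,a\rangle},\qquad w\in\mathcal A_g.$$
We identify the two constant codewords with the bits $\pm1$. Let $\nu$ be the law of a vector that is uniform on $\mathcal A_g$ with probability $\kappa$, and zero otherwise.

The global states are $(\mathsf{write},j)$, $\mathsf{guess}$ and $(\mathsf{read},a)$, for $j,a\in\mathcal A_g$. Play proceeds in rounds of three steps.

1. **Write.** The global state is $(\mathsf{write},j)$, and we call $j$ the *key*. A local agent in state $f$ holds the bit $b=f(0)$ and earns $(1+b)/2$. It draws $w\sim\nu$ and moves to the codeword $a\mapsto b(-1)^{\langle w,a+j\rangle}$. The global state becomes $\mathsf{guess}$.
2. **Guess.** The local agents do not move. Action $a$ takes the global state to $(\mathsf{read},a)$.
3. **Read.** A local agent in state $f$ moves to the bit $f(a)$ with probability $1-\delta$, and is reset to $+1$ with probability $\delta$. The global state becomes $(\mathsf{write},j')$ with $j'$ uniform.

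All other rewards are zero, and actions matter only at guess steps.

Let $\theta_t$ be the mean of the $n$ bits at the start of round $t$. The value of a policy is $\frac12\sum_t\gamma^{3t}(1+\mathbb E\theta_t)$. We start with a uniform key and fixed bits of mean $\theta_0\in\{0,1/n\}$. By (7), $\eta\ge1$ and hence $\theta_0\le\theta_*/2$.

Each codeword takes the value $b$ at the key. A policy that always plays the key therefore has $\mathbb E\theta_t\ge1-(1-\delta)^t$. Using $1-\gamma^3\le3/H$, $\delta\le1/H$ and $\gamma^3>3/4$, this policy satisfies
$$\sum_t\gamma^{3t}\,\mathbb E\theta_t\ge\frac{\gamma^3\delta}{(1-\gamma^3)(1-\gamma^3+\gamma^3\delta)}>\frac{\delta H^2}{16}.\tag{8}$$

### C.2 Analysis of One Round

Fix the bits $b_1,\dots,b_n$ at the start of a round, with mean $\theta$. Let $f_1,\dots,f_n$ be their codewords. Let $\hat a$ be a guess made by any randomized rule from the $k$ sampled codewords, and let $\theta'$ be the mean at the start of the next round.

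**Lemma C.1.** *If $|\theta|\le\theta_*$ and the key $j$ is uniform, then $\Pr[\hat a=j]\le A^{-1/3}$.*

*Proof.* First suppose that the $k$ sampled bits are independent with mean $\theta$. Given $j$, the sampled codewords are then independent with law
$$P_j(f)=\nu(w_f)\,\frac{1+\theta f(j)}2,$$
where $w_f$ is the vector that defines $f$.

For constant $f$, the number $P_j(f)$ does not depend on $j$, and we call it $P_\circ(f)$. For other $f$, set $P_\circ(f)=\nu(w_f)/2$. Then $P_\circ$ is a probability law, and
$$\sum_f\frac{P_j(f)^2}{P_\circ(f)}=1+(1-\nu(0))\theta^2\le1+\kappa\theta^2 .$$
Let $c_j$ be the probability that the rule outputs $j$ under $P_\circ^{\otimes k}$, so that $\sum_jc_j=1$. Two applications of Cauchy–Schwarz and (7) bound the success probability by
$$\frac1A\sum_j\sqrt{(1+\kappa\theta^2)^kc_j}\le\sqrt{\frac{(1+\kappa\theta^2)^k}A}\le A^{-3/8}.$$

We now pass to sampling without replacement. Let $n_\pm$ count the bits of each sign, and consider a sequence containing $k_\pm\le n_\pm$ bits of each sign. The ratio of its probabilities without and with replacement is
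$$\frac{\prod_{i=0}^{k_+-1}(1-i/n_+)\prod_{i=0}^{k_--1}(1-i/n_-)}{\prod_{i=0}^{k-1}(1-i/n)} .$$
For any $x\ge0$, at most $nx+2$ of the $k$ fractions $i/n_\pm$ are at most $x$. So the $v$-th smallest is at least $(v-2)/n$, and the numerator is at most $\prod_{i=0}^{k-2}(1-i/n)$.

The ratio is thus at most $n/(n-k+1)\le512/511\le A^{1/24}$. The encoding of the sampled bits is the same in both cases. Hence $\Pr[\hat a=j]\le A^{1/24-3/8}=A^{-1/3}$. ∎

Define the potential $\Phi(\theta)=e^{\eta(\theta-\theta_*)}$.

**Lemma C.2.**

1. *For every $\theta$ and every law of the key, $\mathbb E[1+\Phi(\theta')]\le A(1+\Phi(\theta))$.*
2. *If $\theta\le\theta_*$ and the key is uniform, then $\mathbb E\Phi(\theta')\le\Phi(\theta)+\alpha$.*

*Proof.* Let $X_a=\frac1n\sum_i(f_i(a)-b_i)$. Let $W\sim\mathrm{Bin}(n,\delta)$ count the resets, which are independent of the codewords and the guess. Then $\theta'\le\theta+X_{\hat a}+2W/n$. Since $2\eta/n\le1/4$,
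$$\mathbb Ee^{2\eta W/n}\le\exp\big(n\delta(e^{2\eta/n}-1)\big)\le e^{3\eta\delta}=A^{1/5}.$$

Condition on the key $j$. We have $X_j=0$. For fixed $a\ne j$, the events $f_i(a)=-b_i$ are independent, each with probability $\kappa/2$. Using $e^x-1\le x+x^2$ for $|x|\le1$, together with (7),
$$\mathbb Ee^{\eta X_a}\le\exp\Big(\frac\kappa2\sum_i\big(e^{-2\eta b_i/n}-1\big)\Big)\le e^{-\eta\kappa(\theta-2\eta/n)}\le e^{-\eta\kappa(\theta-\theta_*/4)} .$$
The guess depends on the codewords, but we always have $e^{\eta X_{\hat a}}\le\mathbf 1\{\hat a=j\}+\sum_{a\ne j}e^{\eta X_a}$. Hence
$$\mathbb E\Phi(\theta')\le A^{1/5}\,\Phi(\theta)\Big(\Pr[\hat a=j]+(A-1)e^{-\eta\kappa(\theta-\theta_*/4)}\Big).\tag{9}$$
At $\theta=\theta_*/2$ the last exponential equals $A^{-4}$, and $(A-1)A^{-4}\le1/16$.

*Case $\theta\le\theta_*/2$.* Bound the probability in (9) by $1$. The resulting expression is nondecreasing in $\theta$, because $\kappa\le1$. So
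$$\mathbb E\Phi(\theta')\le\tfrac{17}{16}A^{1/5}(AH)^{-8}\le\alpha .$$
Since $1+\alpha\le A$, both claims hold.

*Case $\theta>\theta_*/2$.* Now (9) gives $\mathbb E\Phi(\theta')\le\frac{17}{16}A^{1/5}\Phi(\theta)\le A\Phi(\theta)$, which proves the first claim. Under the hypotheses of the second claim, Lemma C.1 gives
$$\mathbb E\Phi(\theta')\le\big(A^{-2/15}+(A-1)A^{-19/5}\big)\Phi(\theta).$$
Both terms in the bracket decrease for $A\ge2$, and their sum at $A=2$ is below $0.99$. ∎

### C.3 Proof of Theorem 4.4

Write $\Phi_t=\Phi(\theta_t)$, and let $\tau$ be the first round with $\theta_t>\theta_*$. The next lemma has a spare factor of two, which we use in Appendix C.4.

**Lemma C.3.** *Suppose that, under a policy $\pi\in\Pi_g$,*
$$\mathbb E\big[\Phi_{(t+1)\wedge\tau}-\Phi_{t\wedge\tau}\big]\le2\alpha\qquad\text{for all }t\ge0.\tag{10}$$
*Then $\sum_t\gamma^{3t}\,\mathbb E\theta_t\le\delta H^2/32$.*

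*Proof.* Since $\theta_0\le\theta_*/2$, we have $\Phi_0\le\alpha$. Since $\Phi_\tau>1$ when $\tau$ is finite, (10) gives
$$\Pr[\tau\le t]\le\mathbb E\Phi_{t\wedge\tau}\le2(t+1)\alpha .$$
By Lemma C.2(1) and Jensen's inequality, $\ln(1+\Phi)$ grows by at most $L$ per round in conditional expectation. Applying this to the rounds from $\tau$ onward,
$$\eta(\mathbb E\theta_t-\theta_*)\le\mathbb E\ln(1+\Phi_t)\le\mathbb E\Phi_{t\wedge\tau}+tL\Pr[\tau\le t]\le2(t+1)(1+tL)\alpha .$$
By (7), $\eta\theta_*\ge2\max\{1,L\}$. So $\mathbb E\theta_t\le\theta_*(1+(t+1)^2\alpha)$. Since $\sum_t\gamma^t(t+1)^2\le2H^3$, we conclude that
$$\sum_t\gamma^{3t}\,\mathbb E\theta_t\le\theta_*(H+2H^3\alpha)\le2H\theta_*=\frac{480\,\delta H^2}{\kappa H}\le\frac{\delta H^2}{32}.\qquad∎$$

Fix $\pi\in\Pi_g$. Each key is uniform and independent of the current bits and the earlier rounds, and the state $\mathsf{guess}$ does not record it. So Lemma C.2(2) gives (10).

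Always playing the key is a history-dependent policy of $M_n$, so its value is at most $V^*$. By (8) and Lemma C.3, the average of $V^*-V^\pi$ over the initial key is at least
$$\frac12\Big(\frac{\delta H^2}{16}-\frac{\delta H^2}{32}\Big)=\frac{\delta H^2}{64}=\frac R{30720}.$$
Some initial state attains at least this average. ∎

### C.4 Proof of Theorem 4.5

The policy that plays the key uses memory, so it is not an admissible deviation. We modify the game so that a policy in $\Pi_g$, chosen with knowledge of the initial state, can recover the keys. The argument is the usual one for the index problem in one-way communication.

**The modified game.** A *pad* is a string $J\in\mathcal A_g^N$. The global state now also carries an index $x\in[N]$ and a list of at most $M$ pads. These change only at the end of a read step.

If the list is nonempty at that point, a new index $x$ is drawn uniformly and stored. The next key is $J(x)$, where $J$ is the first pad, and $J$ is deleted. If the list is empty, the next key is uniform. Everything else is unchanged.

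We start with the same bits as before, a key $j_0$, the index $1$, and pads $J_1,\dots,J_M$.

**A deviation for each initial state.** Fix such an initial state $s$, and define $\pi'_s$ as follows. At a guess state with index $x$ and $M-t$ remaining pads, it plays $j_0$ if $t=0$ and $J_t(x)$ otherwise.

This rule depends only on the current global state, so $\pi'_s\in\Pi_g$. Started at $s$, it plays the key in rounds $0,\dots,M$. Since (8) is strict and $|\theta_t|\le1$, we can fix $M$ so large that $\sum_t\gamma^{3t}\mathbb E\theta_t\ge\delta H^2/16$ under $\pi'_s$. This choice does not depend on $s$ or $N$.

**A fixed policy stays trapped.** Fix $\pi\in\Pi_g$, and draw $j_0$ and all pad entries independently and uniformly. We verify (10). In round $0$ and in the rounds after $M$, the key is uniform and independent of the bits, the event $\{\tau>t\}$, and the rest of the global state. So Lemma C.2(2) applies directly.

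Now let $1\le t\le M$. Let $Y$ consist of the bits at the start of round $t$ together with $\mathbf 1\{\tau>t\}$. It takes at most $2^{n+1}$ values. Let $Z=(J_{t+1},\dots,J_M)$, and let $x$ and $j=J_t(x)$ be the index and key of round $t$.

The index $x$ is independent of $(Y,Z,J_t)$. The entries of $J_t$ are independent of each other and of $Z$. With $U$ the uniform law on $\mathcal A_g$, it follows that
$$\mathrm{KL}\big(P_{Y,Z,x,j}\,\big\|\,P_{Y,Z,x}\otimes U\big)=\frac1N\sum_{v=1}^NI(J_t(v);Y,Z)\le\frac{I(J_t;Y\mid Z)}N\le\frac{n+1}N .$$

Consider the conditional expectation of $\Phi_{(t+1)\wedge\tau}-\Phi_{t\wedge\tau}$ at the start of round $t$. It is a function of $(Y,Z,x,j)$, bounded in absolute value by $e^\eta$. Under $P_{Y,Z,x}\otimes U$ its mean is at most $\alpha$, by Lemma C.2(2). By Pinsker's inequality, its true mean is at most
$$\alpha+2e^\eta\sqrt{(n+1)/(2N)}.$$
Choose $N$, independently of $\pi$, so that this is at most $2\alpha$. Then (10) holds.

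Apart from (10), the proof of Lemma C.3 uses only Lemma C.2(1), which holds for every law of the key. So that lemma applies to the modified game. The average over $s$ of $V^{\pi'_s}(s)-V^\pi(s)$ is therefore at least $\delta H^2/64$, and hence $\mathsf{Gap}(\pi)\ge R/30720$. ∎

## D The Greedy Policy

*Proof of Proposition 4.3.* Let $\mathcal S_g=\mathcal S_l=\mathcal A_g=\{\pm1\}$. Local states never change, and the next global state is the action. Set
$$r_l=\frac{1+s_gs_i}4,\qquad r_g=c\,\mathbf 1\{a=s_g\},\qquad c=\frac{\gamma H}{4\sqrt k}\le\frac14 .$$

Consider a state of $M_k$ whose local states have mean $y$. Switching once and then staying forever gains $-c-\gamma Hs_gy/2$ over staying forever. This gain is positive when $s_gy<-1/(2\sqrt k)$. Staying leaves the state unchanged, so if it were an optimal action, staying forever would be optimal. Every optimal policy of $M_k$ therefore switches at such a state.

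Now take a population with equally many agents of each sign. The sample mean $y$ is symmetric, and
$$\mathbb Ey^2=\frac{n-k}{k(n-1)}\ge\frac1{2k}.$$
The expectation of a convex function of a sample sum is no larger without replacement than with replacement [18, Theorem 4]. So $\mathbb Ey^4\le3/k^2$. The Paley–Zygmund inequality gives $\Pr[y^2>1/(4k)]\ge1/48$.

By symmetry, the executed policy switches with probability at least $1/96$ at every step. The average local reward of the population is always $1/4$, and each switch costs $c$. The policy that never switches lies in $\Pi_g$, and it gains at least $Hc/96=\gamma H^2/(384\sqrt k)$. ∎

## E Limitations and Future Work

Our results concern the global agent's best response. We make no claim about computing the local best response. The lower bounds require a long horizon and $n\ge512\max\{k,k_0\}$, and the game in Theorem 4.5 has a very large global state space.

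Theorem 4.5 uses the definition of equilibrium in [1, Appendix D], which must hold at all initial states. For a single fixed initial distribution, a pair of policies that maximizes the value is already an exact equilibrium of the two-player game.

Two questions remain open. The first is whether Theorem 4.5 holds with a number of global states that depends only on $A$. The second is how the optimal error decreases when the global agent may carry a limited number of bits from one step to the next.
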